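# On the Limits of the Central Path for Convex Programs Defined on an Open Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro and Zhou proved that the weighted central path ends at the weighted center of the optimal set when the data are analytic and convex on all of $\mathbf R^n$. They proved the dual statement for affine constraints. This paper determines how much remains true for analytic data that are convex only on an open convex set, assuming an interior feasible point and a nonempty compact optimal set inside that set. We describe exactly the primal-dual limits obtainable by changing the objective and the always active constraints while keeping the optimal set and the first-order data on it. The answer depends on the domain and involves an arithmetic condition: each degenerate constraint divides its weight between the primal and the dual side in a ratio $(k-1):1$ with $k$ even. With $k=\infty$ allowed, the arithmetic restriction persists for convergent paths of $C^\infty$ programs. It fails for $C^2$ data.

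## 1 Introduction

The aim of this paper is to find the points at which the weighted central path of an analytic convex program can end, and so to mark how far the convergence theorems of Monteiro and Zhou [12] can be extended.

McLinden [11] identifies the limit of the path under strict complementarity. Without that hypothesis, [12, Theorem 5.1] shows that the primal path converges to the weighted center of the optimal set if the data are analytic and convex on $\mathbf R^n$. The dual statement for affine constraints is [12, Theorem 5.2]. Monteiro and Zhou leave the dual limit open for nonlinear constraints, and they suggest that some of their results might carry over to extended convex functions. Their primal theorem was extended to wider classes of functions by Cominetti [3], McCormick and Witzgall [10] and Champion [2].

It is known that the limit can miss the center. Examples appear in [10] and, for semidefinite programs, in Halická, de Klerk and Roos [8]. Gilbert, Gonzaga and Karas [5] construct $C^\infty$ programs whose paths diverge. Convergence for analytic and definable data is studied by Graña Drummond and Peterzil [6] and by Basu and Mohammad-Nezhad [1]. Wright and Orban [15] estimate the path without strict complementarity under second-order sufficient conditions. To our knowledge, the set of possible limits has not been determined.

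Given an open convex set $\Omega\subset\mathbf R^n$ and convex functions $f,g_1,\dots,g_p:\Omega\to\mathbf R$, we consider
$$(\mathcal P)\qquad \inf\{f(x)\mid x\in P\},\qquad P\equiv\{x\in\Omega\mid g(x)\le0\}.$$
Linear equations are eliminated by restricting to the affine set they define. For a fixed $w\in\mathbf R^p_{++}$, the $w$-central path consists of the solutions $x(t)$ of
$$(\mathcal P(t))\qquad \inf\Big\{f(x)-t\sum_{j=1}^p w_j\log|g_j(x)|\ \Big|\ x\in P^0\Big\},\qquad P^0\equiv\{x\in\Omega\mid g(x)<0\},$$
together with the multipliers $s_j(t)\equiv tw_j/|g_j(x(t))|$.

Suppose that the data are analytic, that $P^0\ne\emptyset$, and that the optimal set $S$ is nonempty and compact. Let $\Lambda$ be the set of optimal multipliers and let $U\equiv\Omega\cap\operatorname{aff}S$. Let $J$ index the degenerate constraints, which vanish on $S$ and have zero multiplier throughout $\Lambda$. We measure the departure of a pair $(\bar x,\bar s)$ from the two centers by numbers $\delta_U(\bar x)$ and $\delta_\Lambda(\bar s)$.

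Our main result (Theorem 5.1) concerns the analytic programs *tangent* to $(\mathcal P)$. These have the same optimal set and the same first-order data on it, and they retain every constraint that does not vanish on $S$. For $J\neq\emptyset$, their limits are exactly the pairs satisfying
$$\delta_\Lambda(\bar s)\le\sum_{j\in J}\frac{w_j}{k_j},\qquad \delta_U(\bar x)\le\sum_{j\in J}w_j\Big(1-\frac1{k_j}\Big)\tag{1}$$
for some positive even integers $k_j$ whose ordering is compatible with the critical cone.

The bound $\delta_S+\delta_\Lambda\le\sum_{j\in J}w_j$ follows from the standard monotonicity argument [7, 11]. Our contributions are the role of the larger set $U$, the integers $k_j$, and the converse. Because of the integers, two limits that are possible separately may be impossible together. We do not treat optimal sets that reach the boundary of $\Omega$, and we give no formula for the limit of an individual program.

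Section 2 contains the assumptions and some standard facts. Section 3 shows that the constraints decay along the path with orders $0$, $1$ or $1/k$ with $k$ even, even for $C^\infty$ data. Section 4 derives (1), and Section 5 gives the constructions and two examples.

We write $w(K)\equiv\sum_{j\in K}w_j$ and $W\equiv\sum_{j=1}^pw_j$. The letters $C$ and $\epsilon$ denote positive constants that may change from line to line.

## 2 Notation and Assumptions

This section fixes the setting and defines the quantities in (1).

**Assumptions:**

(A) $f$ and $g_1,\dots,g_p$ are convex and $C^\infty$ on $\Omega$;

(B) $P^0\neq\emptyset$, and the optimal set $S$ of $(\mathcal P)$ is nonempty and compact;

(C) $f$ and $g_1,\dots,g_p$ are analytic on $\Omega$.

A *program* always satisfies (A) and (B). It is *analytic* if it also satisfies (C). Let $f^*$ be the optimal value, put $g_0\equiv f-f^*$ and $\mathcal L(x,s)\equiv f(x)+s^Tg(x)$, and let
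$$\Lambda\equiv\{\sigma\in\mathbf R^p_+\mid \mathcal L(x,\sigma)\ge f^*\ \ \forall x\in\Omega\}.$$
We partition $\{1,\dots,p\}$ into
$$B\equiv\{j\mid g_j(x)<0\text{ for some }x\in S\},\qquad N\equiv\{j\mid\sigma_j>0\text{ for some }\sigma\in\Lambda\},$$
and the remaining set $J$. We also put
$$I\equiv\{0\}\cup N\cup J,\qquad S^0\equiv\{x\in S\mid g_B(x)<0\},\qquad\Lambda^0\equiv\{\sigma\in\Lambda\mid\sigma_N>0\}.$$

**Lemma 2.1** *For small $t>0$, problem $(\mathcal P(t))$ has solutions, they lie in a fixed compact subset of $\Omega$, and $f$ and $g$ are constant on them. Under (C) the solution is unique.*

**Proof.** Take a compact convex $K\subset\Omega$ with $S\subset\operatorname{int}K$. For some $\epsilon$ we have $f\ge f^*+2\epsilon$ on $P\cap\partial K$, and there is $x^0\in P^0\cap\operatorname{int}K$ with $f(x^0)<f^*+\epsilon$. The barrier function attains its minimum over $P^0\cap K$. Since $g$ is bounded on $K$, for small $t$ the values of the barrier function on $P^0\cap\partial K$ exceed its value at $x^0$. By convexity, the solution set is a nonempty convex subset of $\operatorname{int}K$.

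Strict convexity of $-\log$ makes $g$, and hence $f$, constant on this set. Under (C), two distinct solutions would make $f$ and $g$ constant on the part in $\Omega$ of the line through them. This would give a solution on $\partial K$. ∎

Let $x(t)$ be any solution and put $\gamma(t)\equiv(f(x(t))-f^*)/t$. We have
$$\nabla f(x(t))+\sum_{j=1}^ps_j(t)\nabla g_j(x(t))=0,\tag{2}$$
so $x(t)$ minimizes $\mathcal L(\cdot,s(t))$, with value $f(x(t))-Wt$. This fact and the definition of $\Lambda$ give
$$\sum_{j=1}^pw_j\frac{|g_j(x)|}{|g_j(x(t))|}\le W-\gamma(t)+\frac{g_0(x)}t,\qquad\forall x\in P,\tag{3}$$
$$\sum_{j\in N}w_j\frac{\sigma_j}{s_j(t)}\le\gamma(t),\qquad\forall\sigma\in\Lambda.\tag{4}$$

The last part of the next lemma uses the argument of [8]; see also [6].

**Lemma 2.2** *For small $t>0$, we have $0\le\gamma(t)\le W$, $s(t)$ is bounded and $g(x(t))$ is continuous. The accumulation points of $(x(t),s(t))$ as $t\to0$ lie in $S^0\times\Lambda^0$. Under (C), the path is an analytic function of $t^{1/q}$ near $0$ for some positive integer $q$. In particular, the path and $\gamma(t)$ then converge.*

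**Proof.** Taking $x\in S$ in (3) bounds $\gamma(t)$ and keeps $g_j(x(t))$ away from zero for $j\in B$. Taking $x\in P^0$ bounds $s(t)$, and (4) keeps $s_j(t)$ away from zero for $j\in N$. Passing to the limit in (2) yields the Kuhn-Tucker conditions. Continuity follows from Lemma 2.1, because every accumulation point of $x(t')$ as $t'\to t>0$ solves $(\mathcal P(t))$.

Under (C), the graph of the path for small $t$ is defined by the analytic conditions (2), $t>0$, $s>0$ and $s_jg_j(x)=-tw_j$. The curve selection lemma [9] says that any point in the closure of such a set is the value at $\tau=0$ of an analytic arc that lies in the set for small $\tau>0$. Apply it at an accumulation point with $t=0$, and reparametrize the arc so that $t=\tau^q$. By uniqueness, the arc is the path. ∎

For $j\in I$ the function $g_j$ vanishes on $S$. If $x,x'\in S$, then $\nabla g_j(x)^T(x'-x)=0$, so $x'$ minimizes $g_j(\cdot)-\nabla g_j(x)^T(\cdot)$. Hence $\nabla g_j$ has a constant value $c_j$ on $S$, orthogonal to $S-S$, and
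$$\Lambda=\Big\{\sigma\ge0\ \Big|\ \sigma_B=0,\ c_0+\sum_{j\in N\cup J}\sigma_jc_j=0\Big\}.\tag{5}$$

A vector $d$ is a *critical direction* if $c_j^Td\le0$ for all $j\in I$. Its *support* is $\{j\in I\mid c_j^Td<0\}$, which is a subset of $J$ by (5) and $\Lambda^0\ne\emptyset$.

Every $j\in J$ belongs to some support. Otherwise Farkas' lemma would give $c_j+\sum_{i\in I}\mu_ic_i=0$ with $\mu\ge0$. Adding this to the equation in (5) and dividing by $1+\mu_0$ would produce $\sigma\in\Lambda$ with $\sigma_j>0$. By adding critical directions, we see that $J$ itself is a support.

**Definition 2.1** A vector $k\in\{2,4,6,\dots,\infty\}^J$ is *admissible* if, for each $i\in J$, the set $\{j\in J\mid k_j\ge k_i\}$ is the support of a critical direction. We put $\theta(k)\equiv\sum_{j\in J}w_j/k_j$.

Constant vectors are always admissible. Every $k$ is admissible if the $c_j$, $j\in J$, are linearly independent modulo the span of the $c_j$, $j\in N$.

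**Definition 2.2** A program on $\Omega$ with data $\hat f,\hat g_1,\dots,\hat g_p$ is *tangent* to $(\mathcal P)$ if its optimal set is $S$, $\hat g_B=g_B$, and its data have the same values and gradients on $S$ as those of $(\mathcal P)$.

Tangent programs share $\Lambda$, $B$, $N$, $J$ and the admissible vectors. Let $\phi(x)\equiv\sum_{j\in B}w_j\log|g_j(x)|$. For $x\in S^0$, $s\in\Lambda^0$ and $X\supset S$, define the *eccentricities*
$$\delta_X(x)\equiv\sup_{z\in X}\nabla\phi(x)^T(z-x),\qquad\delta_\Lambda(s)\equiv\max_{\sigma\in\Lambda}\sum_{j\in N}w_j\Big(\frac{\sigma_j}{s_j}-1\Big).$$
Both are nonnegative. The set $\Lambda$ is compact because $P^0\neq\emptyset$, and $\delta_\Lambda$ vanishes exactly at its $w$-center, the maximizer of $\sum_{j\in N}w_j\log\sigma_j$.

Under (C), analytic continuation along $U=\Omega\cap\operatorname{aff}S$ gives
$$g_j=0\text{ on }U\quad\forall j\in I,\qquad S=\{x\in U\mid g_B(x)\le0\}.\tag{6}$$

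**Lemma 2.3** *Assume (C). Let $\kappa\ge0$ and let $h$ be affine and positive on $U$. Then $\phi+\kappa\log h$ has a unique maximizer on $S^0$. It is the only point of $S^0$ where the gradient of this function is orthogonal to $S-S$.*

**Proof.** By (6), $S^0$ is open in $\operatorname{aff}S$. The function is concave and has compact upper level sets in $S^0$, so only uniqueness needs proof. As in [12, Lemma 5.3], two maximizers would make $g_B$ constant on the open interval in which the line through them meets $\Omega$. By (6), this interval would equal the intersection of the line with the compact set $S$, which is impossible. ∎

For $\kappa=0$ the maximizer is the $w$-center of $S$. It is the only zero of $\delta_U$.

## 3 Orders of the Constraints along the Central Path

This section produces the integers in (1). Its main result needs neither analyticity nor convergence of the path.

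**Theorem 3.1** *Under (A) and (B), the limits*
$$a_j\equiv\lim_{t\to0}\frac{\log|g_j(x(t))|}{\log t},\qquad j=1,\dots,p,$$
*exist. We have $a_j=0$ for $j\in B$, $a_j=1$ for $j\in N$, and $a_j=1/k_j$ for $j\in J$, where $k$ is admissible. Under (C), all $k_j$ are finite and $|g_j(x(t))|/t^{a_j}$ has a positive finite limit.*

We postpone the proof until three lemmas are available. The first is the normal form of Schulz [14] for convex functions of finite type, adapted to allow directions of infinite order.

**Lemma 3.1** *Let $R\ge0$ be convex and $C^\infty$ near $0\in\mathbf R^n$, with $R(0)=0$. There is a possibly empty sum $E=\sum_{i=1}^r\ell_i^{m_i}$, with linear forms $\ell_i$ and positive even integers $m_i$, such that for each $M>0$ there is $C$ with*
$$R(x)\le C\big(E(x)+\|x\|^M\big),\qquad E(x)\le C\big(R(x)+\|x\|^M\big)\tag{7}$$
*for all $x$ near $0$.*

**Proof.** Let $m(d)$ be the order of vanishing of $\lambda\mapsto R(\lambda d)$ at $0$. It is even or infinite. By convexity, the nested sets $V_m\equiv\{d\mid m(d)\ge m\}$, $m\le\infty$, are subspaces. Choose a basis of $\mathbf R^n$ that contains a basis of each $V_m$. Let $e_1,\dots,e_r$ be its members of finite orders $m_1,\dots,m_r$, let $Y$ be their span, and let $\ell_i$ be the corresponding coordinates. Convexity gives $R\le CE$ near $0$ in $Y$, and $R(u)=O(\|u\|^M)$ for $u\in V_\infty$.

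We claim that $R\ge\epsilon E$ near $0$ in $Y$. Define a linear map on $Y$ by $\Delta_\tau e_i=\tau^{1/m_i}e_i$. Since $0\le R(\Delta_\tau y)\le C\tau E(y)$, the Taylor expansion of $R(\Delta_\tau y)$ contains no power of $\tau$ below the first. Hence, as $\tau\to0$, the function $R(\Delta_\tau y)/\tau$ converges uniformly on bounded sets to a convex polynomial $Q\ge0$ with $Q(\Delta_\tau y)=\tau Q(y)$.

The zero set of $Q$ is a subspace invariant under $\Delta_2$. If it is nontrivial, it contains an eigenvector $d$ of $\Delta_2$, that is, a nonzero combination of basis vectors of one order $m$. Then $R(\lambda d)=o(\lambda^m)$ as $\lambda\downarrow0$, so $d\in V_{m+1}$, contrary to the choice of basis. Thus $Q$ is positive on the compact set $\{y\in Y\mid E(y)=1\}$, and the claim follows.

Now write $x=u+y$ with $u\in V_\infty$ and $y\in Y$. The inequalities $2R(x)\le R(2u)+R(2y)$ and $2R(y/2)\le R(x)+R(-u)$ yield (7). ∎

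Given a positive sequence $t_\nu\to0$, define the *order* of a bounded sequence $\xi_\nu$ by
$$\operatorname{ord}\xi_\nu\equiv\sup\{a\mid\xi_\nu=O(t_\nu^a)\}\in[0,\infty].$$

**Lemma 3.2** *Let $R$ and $E$ be as in Lemma 3.1, and put $D(x)\equiv\nabla R(x)^Tx-R(x)\ge0$. If $x^\nu\to0$, then*
$$\operatorname{ord}E(x^\nu)\ge\operatorname{ord}R(x^\nu)\ge\operatorname{ord}D(x^\nu).$$

**Proof.** Let $\mu$ be an upper bound for the $m_i$. For $0<\lambda\le1$ and small $x$, convexity and (7) give
$$\lambda^\mu E(x)\le E(\lambda x)\le C\big(R(x)+\lambda^M\big),$$
$$\lambda R(x)-D(x)\le R(\lambda x)\le C\big(\lambda^2E(x)+\lambda^M\big).$$
Take $x=x^\nu$ and $\lambda=t_\nu^\eta$ with $\eta>0$. Since $M$ is arbitrary, the first line gives $\mu\eta+\operatorname{ord}E\ge\operatorname{ord}R$. Letting $\eta\to0$ proves the first inequality. The second line then gives
$$\eta+\operatorname{ord}R\ge\min\{\operatorname{ord}D,\ 2\eta+\operatorname{ord}R\}.$$
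If $\operatorname{ord}R$ is finite, this forces $\eta+\operatorname{ord}R\ge\operatorname{ord}D$ for all $\eta>0$. ∎

**Lemma 3.3** *Let $\bar x\in S^0$, let $d$ be a critical direction and let $m\ge2$. Suppose that $g_j(\bar x+\lambda d)=\lambda c_j^Td+O(\lambda^m)$ as $\lambda\downarrow0$ for all $j\in I$. Then $|g_j(x(t))|\ge\epsilon t^{1/m}$ for small $t$ and every $j$ in the support of $d$.*

**Proof.** Fix $x^0\in P^0$ and put $x=(1-Ct)(\bar x+t^{1/m}d)+Ctx^0$. For large $C$ and then small $t$, convexity gives $g_j(x)\le(1-Ct)t^{1/m}c_j^Td$ for $j\in N\cup J$. Also $g_B(x)<0$ and $g_0(x)=O(t)$. Now apply (3). ∎

The idea of the next proof is to round the orders of the coordinates of $x(t)$ down to the set
$$\Gamma\equiv\{0,1\}\cup\{1/2,1/4,1/6,\dots\}.$$
If some $a_j$ were outside $\Gamma$, this would produce a feasible point whose slack is too large for (3).

**Proof of Theorem 3.1:** By Lemma 2.2, the quotients defining $a_j$ accumulate only in $[0,1]$, and the assertions for $B$ and $N$ hold. Take any sequence $t_\nu\to0$ along which all the quotients converge, say to $a_j$, and $x^\nu\equiv x(t_\nu)$ converges. Translate so that its limit is $0\in S^0$. Put $a_0\equiv1$ and $s_0(t)\equiv1$.

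*Step 1: orders of the linear and nonlinear parts.* For $j\in I$, write $g_j(x)=c_j^Tx+R_j(x)$, and let $E_j$ and $D_j$ be associated with $R_j$ as in Lemma 3.2. Thus $D_j(x)=g_j(0)-g_j(x)+\nabla g_j(x)^Tx$. The same expression is nonnegative for $j\in B$, so (2) gives
$$\sum_{j\in I}s_j(t_\nu)D_j(x^\nu)\le\mathcal L(0,s(t_\nu))-\mathcal L(x^\nu,s(t_\nu))\le Wt_\nu.$$
Hence $\operatorname{ord}D_j(x^\nu)\ge a_j$. Since also $\operatorname{ord}g_j(x^\nu)\ge a_j$, Lemma 3.2 yields
$$\operatorname{ord}E_j(x^\nu)\ge a_j,\qquad\operatorname{ord}c_j^Tx^\nu\ge a_j,\qquad\forall j\in I.\tag{8}$$
Moreover, $R_j\ge0$ implies
$$c_j^Tx^\nu\le g_j(x^\nu)=-t_\nu^{a_j+o(1)},\qquad\forall j\in N\cup J.\tag{9}$$

For each $b\in[0,\infty]$, the linear forms $\ell$ with $\operatorname{ord}\ell(x^\nu)\ge b$ form a subspace, and these subspaces are nested. Choose linear coordinates so that each of them is spanned by coordinate functions, and put $b_i\equiv\operatorname{ord}x_i^\nu$. Then a form of order at least $b$ involves only coordinates with $b_i\ge b$.

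*Step 2: rounding.* For $b\in[0,1]$, let $\rho(b)$ be the largest element of the closed set $\Gamma$ not exceeding $b$. Fix $\eta>0$ and consider the strictly increasing function $\psi(b)\equiv\rho(b)+\eta(2+b)$. If $m$ is a positive even integer, then $\rho(a)/m\in\Gamma$, and therefore
$$m\,\psi(a/m)\ge\rho(a)+4\eta>\psi(a),\qquad\forall a\in[0,1].\tag{10}$$
Define $\tilde x^\nu$ by
$$\tilde x_i^\nu\equiv t_\nu^{\psi(b_i)-b_i}x_i^\nu\ \text{ if }b_i\le1,\qquad\tilde x_i^\nu\equiv0\ \text{ if }b_i>1.$$
Then $\operatorname{ord}\|\tilde x^\nu\|\ge2\eta$. By (8), each term $\ell^m$ of $E_j$ involves only coordinates with $b_i\ge a_j/m$. So (10) and (7), with $M$ large, give
$$\operatorname{ord}R_j(\tilde x^\nu)>\psi(a_j),\qquad\forall j\in I.$$

By (8), $c_j^Tx$ involves only coordinates with $b_i\ge a_j$. Those with $b_i>a_j$ contribute terms of order greater than $a_j$ at $x^\nu$, and of order greater than $\psi(a_j)$ at $\tilde x^\nu$. Those with $b_i=a_j$ are all multiplied by $t_\nu^{\psi(a_j)-a_j}$. Using (9) and $\psi(1)>1$, we obtain
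$$g_0(\tilde x^\nu)=O(t_\nu),\qquad g_j(\tilde x^\nu)\le-t_\nu^{\psi(a_j)+o(1)}\quad\forall j\in N\cup J.$$
Since $g_B(0)<0$, the point $\tilde x^\nu$ is feasible for large $\nu$. Now (3) gives $|g_j(\tilde x^\nu)|=O(|g_j(x^\nu)|)$, so $a_j\le\psi(a_j)$. Letting $\eta\to0$, we conclude that $a_j\in\Gamma$.

*Step 3: conclusion.* Each quotient is continuous in $t$, so its accumulation points form an interval. This interval lies in the countable set $\Gamma$, and hence the limit exists. Since $J$ is a support, Lemma 3.3 with $m=2$ gives $a_j\le1/2$ for $j\in J$.

To prove admissibility, fix $i\in J$. Let $d^\nu$ be obtained from $x^\nu$ by setting to zero the coordinates of order greater than $a_i$. For $j\in I$, relation (8) gives $c_j^Td^\nu=0$ when $a_j>a_i$. Relation (9) gives $c_j^Td^\nu<0$ for large $\nu$ when $a_j\le a_i$. Thus $d^\nu$ is a critical direction with the required support.

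Under (C), $g_j(x(t))$ is a nonzero convergent power series in $t^{1/q}$, and it vanishes at $t=0$ for $j\in J$. This proves the last assertion. ∎

## 4 Conditions Satisfied by the Limit

We now turn the orders of Section 3 into restrictions on the limit.

**Theorem 4.1** *Assume (A) and (B), let $k$ be as in Theorem 3.1, and suppose that $(x(t),s(t))\to(\bar x,\bar s)$. Then*
$$\delta_\Lambda(\bar s)\le\theta(k)\le w(J)-\delta_S(\bar x).\tag{11}$$
*Under (C), convergence is automatic and $\delta_S$ may be replaced by $\delta_U$; that is, (1) holds.*

The orders enter through the following lemma.

**Lemma 4.1** *We have $\liminf_{t\to0}\gamma(t)\le w(N)+\theta(k)\le\limsup_{t\to0}\gamma(t)$.*

**Proof.** For large $\tau$, the function
$$V(\tau)\equiv\min_{x\in P^0}\Big\{\tau g_0(x)-\sum_{j=1}^pw_j\log|g_j(x)|\Big\}$$
is concave and has supergradient $g_0(x(1/\tau))=\gamma(1/\tau)/\tau$. Hence
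$$V(\tau)=V(\tau_0)+\int_{\tau_0}^\tau\gamma(1/\xi)\,\frac{d\xi}\xi.$$
On the other hand, Theorem 3.1 and the boundedness of $\gamma$ give $V(\tau)/\log\tau\to\sum_{j=1}^pw_ja_j=w(N)+\theta(k)$. ∎

**Proof of Theorem 4.1:** By (4), $w(N)+\delta_\Lambda(\bar s)\le\liminf\gamma(t)$. Next let $z$ satisfy $g_j(z)=0$ for all $j\in I$. Multiply (2) by $z-x(t)$ and use the gradient inequality for the functions $g_j$, $j\in I$. This gives
$$\nabla\phi(x(t))^T(z-x(t))\le w(N)+w(J)-\gamma(t).\tag{12}$$
We may take any $z\in S$, and under (C) any $z\in U$, by (6). Let $t\to0$ and apply Lemma 4.1. ∎

Part (a) of the next corollary recovers [12, Theorem 5.1] and names a class of extended convex functions to which it carries over. Part (b) shows that an eccentric limit is approached slowly. Recall that the gradient of an *essentially smooth* convex function tends to infinity in norm at every boundary point of its domain [13, Section 26].

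**Corollary 4.1** *Let $\bar x$ be the limit of the primal path of an analytic program.*

*(a) If $\operatorname{aff}S\subset\Omega$, then $\bar x$ is the $w$-center of $S$. The same holds if each $g_j$, $j\in I$, is the restriction of an essentially smooth convex function that is analytic on the interior of its domain.*

*(b) If $J\ne\emptyset$, then $\|x(t)-\bar x\|\ge\epsilon\,t^{\,1-\delta_U(\bar x)/w(J)}$ for small $t$.*

**Proof.** In the second case of (a), each extension vanishes and has constant gradient on the part of $\operatorname{aff}S$ interior to its domain. By essential smoothness, this part is all of $\operatorname{aff}S$. So in both cases (12) holds for every $z\in\operatorname{aff}S$, which forces $\nabla\phi(\bar x)\perp S-S$.

For (b), some $j\in J$ has $a_j\le\theta(k)/w(J)\le1-\delta_U(\bar x)/w(J)$, and $|g_j(x(t))|\le C\|x(t)-\bar x\|$. ∎

## 5 The Attainable Limits

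This section shows that (1) is the only restriction on the limit. The construction keeps the domain, the number of variables and the number of constraints.

**Theorem 5.1** *Let $(\mathcal P)$ satisfy (A), (B) and (C), with $J\neq\emptyset$, and let $(\bar x,\bar s)\in S^0\times\Lambda^0$. The following are equivalent:*

*(a) $(\bar x,\bar s)$ is the limit of the $w$-central path of an analytic program tangent to $(\mathcal P)$;*

*(b) (1) holds for some admissible $k$ with finite entries.*

*In (a), the objective and the constraints outside $B$ can be taken to be rational functions.*

**Proof.** Theorem 4.1 shows that (a) implies (b). Assume (b), and translate so that $\bar x=0$. Put $L\equiv\operatorname{aff}S$, $\theta\equiv\theta(k)>0$ and $\kappa\equiv w(J)-\theta>0$.

*Step 1: the construction.* Since $\delta_U(0)\le\kappa$, the affine function $z\mapsto1-\nabla\phi(0)^Tz/\kappa$ on $L$ is nonnegative on the relatively open set $U$. Hence it is positive there. It extends to an affine function $h$ on $\mathbf R^n$ that is positive on $\Omega$. Indeed, if it is constant, take $h\equiv1$. Otherwise its zero set is an affine set missing $\Omega$, and so lies in a hyperplane missing $\Omega$ [13, Theorem 11.2]. Let $h$ vanish on that hyperplane, with $h(0)=1$.

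In either case $L$ has a complementary subspace $T$ on which $h$ is constant. Write $T=T'\oplus T''$, where $T''\equiv\{d\in T\mid c_j^Td=0\ \forall j\in I\}$. Decompose vectors as $x=x_L+x'+x''$ along $L$, $T'$ and $T''$. Put
$$H_j(x)\equiv\frac{(c_j^Tx)^{k_j}}{h(x)^{k_j-1}}\quad(j\in J),\qquad H(x)\equiv\sum_{j\in J}H_j(x)+\|x''\|^2.$$
Each $H_j$ is the perspective of an even power, composed with an affine map. So $H$ is nonnegative, convex and analytic on $\Omega$, and both $H$ and $\nabla H$ vanish on $U$.

Linear programming duality, applied to the maximum defining $\delta_\Lambda(\bar s)$, provides $y\in\mathbf R^n$ with
$$q_j\equiv\frac1\theta\Big(-c_j^Ty-\frac{w_j}{\bar s_j}\Big)\ge0\quad(j\in N),\qquad c_0^Ty=w(N)+\delta_\Lambda(\bar s).$$
By (5), $\sum_{j\in N}q_j\bar s_j=\delta_\Lambda(\bar s)/\theta\le1$. Put $q_0\equiv1-\delta_\Lambda(\bar s)/\theta\ge0$ and $\lambda(\sigma)\equiv q_0+\sum_{j\in N}q_j\sigma_j$. Then $\lambda(\bar s)=1$ and $\lambda>0$ on $\Lambda^0$.

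The new program has the data
$$\begin{aligned}\hat f(x)&\equiv f^*+c_0^Tx+q_0H(x),&\hat g_j(x)&\equiv c_j^Tx+q_jH(x)\quad(j\in N),\\ \hat g_j(x)&\equiv c_j^Tx\quad(j\in J),&\hat g_B(x)&\equiv g_B(x).\end{aligned}$$

*Step 2: tangency.* By (5),
$$\hat f-f^*+\sum_{j\in N}\sigma_j\hat g_j=\lambda(\sigma)H,\qquad\forall\sigma\in\Lambda.\tag{13}$$
Taking $\sigma=\bar s$ shows that $\hat f-f^*\ge H\ge0$ at feasible points. If $x$ is feasible and $\hat f(x)=f^*$, then $H(x)=0$ and $\hat g_N(x)=0$. So $x''=0$ and $c_j^Tx=0$ for all $j\in I$, whence $x'=0$. By (6), $x\in S$. Conversely, every point of $S$ is feasible with value $f^*$.

If $x^0\in P^0$, then $c_j^Tx^0<0$ for $j\in N\cup J$, so a small positive multiple of $x^0$ is strictly feasible. Thus the new program is analytic and tangent to $(\mathcal P)$. From now on $(x(t),s(t))$ denotes its path and $(x^*,s^*)\in S^0\times\Lambda^0$ its limit.

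*Step 3: the dual limit.* Since $H(x(t))\le Wt$, the orders of the new program satisfy $a_i\ge1/k_i$ for $i\in J$. For the reverse inequality, take a critical direction $d$ with support $\{j\mid k_j\ge k_i\}$, and replace it by its component in $T'$. Then $H(\tau d)=O(\tau^{k_i})$, and Lemma 3.3 gives $a_i\le1/k_i$.

Lemmas 2.2 and 4.1 now show that $\gamma(t)\to w(N)+\theta$. By (13) with $\sigma=s^*$,
$$\frac{H(x(t))}t\to\frac\theta{\lambda(s^*)},\qquad-\frac{c_j^Tx(t)}t\to\frac{w_j}{s_j^*}+\frac{\theta q_j}{\lambda(s^*)}\quad(j\in N).\tag{14}$$
The last expression is the gradient at $s^*$ of
$$\Psi(\sigma)\equiv\sum_{j\in N}w_j\log\sigma_j+\theta\log\lambda(\sigma).$$
The gradient of $\Psi$ at $\bar s$ is $(-c_j^Ty)_{j\in N}$. By (5), every vector of the form $(c_j^Tx)_{j\in N}$ is orthogonal to $\Lambda-\Lambda$. Hence both $s^*$ and $\bar s$ maximize the strictly concave function $\Psi$ on $\Lambda^0$, and so $s^*=\bar s$.

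*Step 4: the primal limit.* With $x=x(t)$, equation (2) reads
$$\sum_{j\in N}(s_j(t)-\bar s_j)c_j+\sum_{j\in J}s_j(t)c_j+\lambda(s(t))\nabla H(x)=t\nabla\phi(x).\tag{15}$$
Here $\lambda(s(t))\to1$, while $x'$ and $x''$ tend to $0$.

Multiplying (15) by $x''$ gives $\|x''\|^2=o(t)$. So (14) implies $\sum_{j\in J}H_j(x)/t\to\theta$.

Next multiply (15) by $x'$, noting that $c_j^Tx'=c_j^Tx$. The first sum contributes $o(t)$, by (14), and the second contributes $-t\,w(J)$. Hence $\sum_{j\in J}k_jH_j(x)/t\to w(J)$. Subtracting, we find
$$\frac1t\sum_{j\in J}(k_j-1)H_j(x)\to\kappa.$$

Finally, multiply (15) by $z/t$ with $z\in L$, and let $t\to0$. We obtain
$$\nabla\phi(x^*)^Tz+\kappa\,\frac{\nabla h^Tz}{h(x^*)}=0,\qquad\forall z\in L.$$
By the choice of $h$, the point $\bar x=0$ satisfies the same condition. Lemma 2.3 gives $x^*=\bar x$. ∎

When $J=\emptyset$, Theorem 4.1 shows that both limits are centers, in agreement with [11]. In the remaining case we obtain the exact range of each limit.

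**Corollary 5.1** *Let $(\mathcal P)$ be analytic with $J\ne\emptyset$, and consider all analytic programs tangent to it.*

*(a) Their primal limits form the set $\{x\in S^0\mid\delta_U(x)<w(J)\}$. This set reduces to the $w$-center if and only if $\operatorname{aff}S\subset\Omega$.*

*(b) Their dual limits form the set $\{s\in\Lambda^0\mid\delta_\Lambda(s)\le w(J)/2\}$. Each is attained by a program whose objective and constraints outside $B$ are convex quadratic or affine.*

**Proof.** Necessity follows from $0<\theta(k)\le w(J)/2$. For sufficiency in (a), take $\bar s$ to be the $w$-center and $k$ constant and large. In (b), take $\bar x$ to be the $w$-center and all $k_j=2$, so that $h\equiv1$.

If $\operatorname{aff}S\subset\Omega$, Corollary 4.1 applies. Otherwise some affine $h$ is positive and nonconstant on $U$. Let $\bar x$ be the maximizer in Lemma 2.3 for $\kappa=w(J)/2$. Then $\nabla\phi(\bar x)^T(z-\bar x)=\kappa(1-h(z)/h(\bar x))$ for $z\in U$, and so $0<\delta_U(\bar x)\le\kappa$. ∎

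One may ask whether the weaker condition (11) is also sharp. The next result shows that it is, apart from the case of equality on the right, which we leave open. Thus the restriction imposed by the domain comes from analyticity, while the arithmetic restriction comes from smoothness.

**Theorem 5.2** *Let $(\mathcal P)$ and $(\bar x,\bar s)$ be as in Theorem 5.1, and suppose that*
$$\delta_\Lambda(\bar s)\le\theta(k)<w(J)-\delta_S(\bar x)$$
*for some admissible $k$. Then $(\bar x,\bar s)$ is the limit of the $w$-central path of a $C^\infty$ program on $\Omega$ tangent to $(\mathcal P)$.*

**Proof.** Replace the infinite entries of $k$ by one large even integer. This preserves the hypotheses. Then (1) holds on a sufficiently small open convex neighborhood of $S$, and we apply the construction of Theorem 5.1 there. Choose $\epsilon$ with $h>\epsilon$ on $S$.

It suffices to find, for each positive even $m$, a convex $C^\infty$ function on $\mathbf R^2$ that equals $\zeta^m/\xi^{m-1}$ when $\xi\ge\epsilon$ and $|\zeta|\le\xi$. Using these functions in the definition of the $H_j$ gives a program on $\Omega$ that agrees with the constructed one near $S$. By convexity, it has the same optimal set and, for small $t$, the same path.

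Let $\varphi$ be an even convex $C^\infty$ function with $\varphi(\tau)=\tau^m$ for $|\tau|\le1$ and $\varphi(\tau)=\alpha|\tau|-\beta$ for $|\tau|\ge2$, where $\alpha,\beta>0$. Put
$$F(\xi,\zeta)\equiv\sup_\tau\big\{\varphi'(\tau)\zeta+(\varphi(\tau)-\tau\varphi'(\tau))\xi\big\}.$$
This nonnegative convex function equals $\xi\varphi(\zeta/\xi)$ for $\xi>0$ and $\alpha|\zeta|-\beta\xi$ for $\xi\le|\zeta|/2$. So it is $C^\infty$ off the ray $\{\zeta=0,\ \xi\le0\}$.

Let $\chi$ be a convex $C^\infty$ function with $\chi(\tau)=\max\{\tau,0\}$ for $|\tau|\ge1$. Let $G\equiv C(\epsilon-2\xi)$ with $C>\max\{\beta,1/\epsilon\}$. The function $F+\chi(G-F)$ is convex, because $(a,b)\mapsto a+\chi(b-a)$ is convex and nondecreasing in each argument. It equals $G$ near the ray and $F$ for $\xi\ge\epsilon$, as required. ∎

We close with two examples of the arithmetic condition. Both use unit weights and the program
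$$\inf\{v\mid -1\le u\le1,\ \ v\ge0,\ \ v\ge\|z\|^2,\ \ z\ge0\}\tag{16}$$
on $\Omega=\{(u,v,z)\in\mathbf R\times\mathbf R\times\mathbf R^r\mid|u|<\omega\}$, where $\omega>1$. Here $S=[-1,1]\times\{0\}\times\{0\}$, and the optimal multipliers of the two constraints on $v$ are $(\sigma,1-\sigma)$ with $0\le\sigma\le1$. The $r$ constraints $z\ge0$ are degenerate, and every $k$ is admissible. The eccentricities are
$$\delta_U=\frac{2|u|(\omega+|u|)}{1-u^2},\qquad\delta_S=\frac{2|u|}{1-|u|},\qquad\delta_\Lambda=\frac1{\min\{\sigma,1-\sigma\}}-2.$$
By Corollary 5.1, the primal limits of the analytic tangent programs fill an open interval. Its length is asymptotic to $r/\omega$ as $\omega\to\infty$.

**Example 5.1** Let $r=1$. The attainable pairs $(\delta_U,\delta_\Lambda)$ form the staircase
$$\bigcup_{k=2,4,6,\dots}\Big[0,1-\frac1k\Big]\times\Big[0,\frac1k\Big].$$
Its corners can be seen directly. Replace $z^2$ in (16) by $|z|^k/(\omega+u)^{k-1}$, where $k\ge2$ is real. Solving (2) shows that $u>0$ and $\sigma$ are constant along the path, with
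$$\frac{2u(\omega+u)}{1-u^2}=1-\frac1k,\qquad\sigma=\frac k{2k+1}.$$
Hence $(\delta_U,\delta_\Lambda)=(1-1/k,\,1/k)$.

For $k=3$ the data are $C^2$ and the eccentricities are $(2/3,1/3)$. Each of the two limits is attained by some analytic tangent program, but no analytic tangent program attains both. If $\omega\le4/3$, then $\delta_S>1/2$, and Theorem 4.1 shows that no $C^\infty$ tangent program has a path converging to this pair either.

**Example 5.2** Let $r=3$ and let $m\ge2$ be an integer. Choose $(\bar x,\bar s)$ with $\delta_U=3-2/m$ and $\delta_\Lambda=2/m$. Condition (1) becomes $1/k_1+1/k_2+1/k_3=2/m$. So this pair is the limit for an analytic program tangent to (16) if and only if
$$\frac4m=\frac1a+\frac1b+\frac1c$$
has a solution in positive integers. The statement that all these pairs are attainable is therefore equivalent to the Erdős–Straus conjecture (see [4]).
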